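# Nonlinear Propagator Models with Power-Law Decay in the Small-Impact Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal trading with an alpha signal and inventory risk when price impact is a power-type function, with exponent $c\in(0,1)$, of a distortion that decays like $t^{-\beta}$, $0<\beta<1$. Square-root impact is included. The problem is neither Markovian nor concave. We consider Itô signals with bounded, nondegenerate, Hölder continuous volatility, under moment conditions, and slippage that does not dominate the transient impact. As the impact level $\lambda$ tends to zero, we determine the exact leading order of the optimal loss over all square-integrable adapted trading rates. There is a phase transition at $\beta=1/2$. For $\beta\le 1/2$ we obtain an explicit formula for the loss and an explicit asymptotically optimal strategy, which every asymptotically optimal strategy follows away from the two ends of the trading period. For $\beta>1/2$ the nonlinearity changes the scaling exponent, and the leading constant is the long-run value of a nonlinear control problem.

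**Mathematics Subject Classification:** 93E20, 60H30, 91G80

**JEL Classification:** C02, C61, G11

**Keywords:** optimal trading, nonlinear propagator, square-root law, power-law decay, small-cost asymptotics, duality

## 1 Introduction

Two empirical facts govern the cost of large trades. The price move caused by an order grows roughly like the square root of its size. It then fades like a power $t^{-\beta}$ of the elapsed time, with commonly used exponents between $0.4$ and $0.5$ (see [4, 9]). The nonlinear propagator model combines the two: trading at rate $u$ moves the price by

$$\lambda h(Z_t),\qquad Z_t=\int_0^tG(t-s)u_s\,ds,\qquad G(t)=\frac{t^{-\beta}}{\Gamma(1-\beta)},\tag{1.1}$$

where $h$ behaves like $h_c(x)=\operatorname{sign}(x)|x|^c$. The practical question is how a risk-averse agent with a trading signal should trade in this model, and how much of the signal's value is lost to impact.

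Each ingredient is well understood separately. For nonlinear $h$ and exponential decay, optimal strategies were derived by Alfonsi, Fruth and Schied [3] and, with signals, by Hey et al. [11]. For linear $h$ and general kernels, the problem reduces to a linear Fredholm equation [2, 10]. Smerlak [18] solves the stationary linear problem by Wiener–Hopf factorization.

Abi Jaber, Bondi, De Carvalho, Neuman and Tuschmann [1] formulated the combined problem and derived its first-order condition, a nonlinear stochastic Fredholm equation. Their existence results require either a countable probability space or a monotonicity condition, which for nonlinear $h$ they verify for a single exponential kernel. Their numerical scheme is proved to converge when slippage is large. Lee [13] has since shown that (1.1) is free of price manipulation, and a related concave model is studied in [7]. These results do not identify the optimal strategy or its performance in (1.1). The main obstacle is that the performance functional is not concave (Proposition 2.3), so the first-order condition alone does not certify optimality.

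The goal of this work is to solve the problem at leading order as $\lambda\to0$. Small-cost expansions are known for linear and nonlinear instantaneous impact [5, 6, 14, 16] and for linear impact with exponential decay [8]. To our knowledge, none covers nonlinear impact with long memory. The main results are as follows.

**A phase transition for the optimal loss.** Let $\sigma$ be the volatility of the frictionless optimal position. Suppose for simplicity that slippage is negligible. For the impact functions and signals of Definitions 2.1 and 2.2, the optimal loss is asymptotically equivalent to

$$\begin{cases}
C_\beta\,\lambda^{\frac1{1+\beta}}\;\mathbb E\displaystyle\int_0^T\sigma_t^2\,h'(Z^*_t)^{\frac1{1+\beta}}\,dt, & \beta<\frac12,\\[3mm]
C'_c\,\lambda^{\frac23}\big(\log\frac1\lambda\big)^{-\frac{1-c}3}\;\mathbb E\displaystyle\int_0^T\sigma_t^{2-\frac{2(1-c)}3}\,dt, & \beta=\frac12,\\[3mm]
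K_{\beta,c}\,\lambda^{\vartheta}\;\mathbb E\displaystyle\int_0^T\sigma_t^{2-(1-c)\vartheta}\,dt,\qquad \vartheta=\dfrac1{\frac32+c(\beta-\frac12)}, & \beta>\frac12.
\end{cases}\tag{1.2}$$

Here $Z^*$ is the distortion generated by the frictionless strategy. The constants $C_\beta$ and $C'_c$ are explicit, and $K_{\beta,c}\in(0,\infty)$ depends only on $\beta$ and $c$. Theorems 2.4 and 2.5 also cover slippage costs of the same order as the impact costs.

**An explicit strategy.** For $\beta\le1/2$, each innovation of the signal is executed as a small metaorder. Its schedule is the optimal one for a linear propagator whose coefficient is the current marginal impact. We prove that this rule, with a truncation that is removed in the limit, is asymptotically optimal among all strategies. It is also asymptotically unique away from times $0$ and $T$.

Replacing concave impact by stochastic liquidity was proposed by Muhle-Karbe, Wang and Webster [15], for a different model and limit. Here the liquidity is generated by the agent's own trades.

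**Methods.** For $\beta\le1/2$, global optimality follows from a dual certificate, which is built from the linear problem and paired with a positive representation of the nonlinear cost. For $\beta>1/2$, we decouple the horizon into cells. The missing convexity is replaced by a pathwise inequality: moving averages at a suitable scale hardly increase the impact cost (Lemma 6.3).

The expansions are asymptotic. We neither claim nor use the existence of an optimizer for fixed $\lambda$, and we have no closed form for $K_{\beta,c}$.

**Organization of the paper.** Section 2 contains the model and the main theorems, and Section 3 derives closed-form consequences. Section 4 collects estimates used in all regimes. Sections 5 and 6 prove the two theorems.

## 2 Problem formulation and main theoretical results

Fix $T>0$ and a filtered probability space that satisfies the usual conditions and carries a Brownian motion $W$. The filtration may be larger than that of $W$. Let $\mathcal L^2$ be the space of progressively measurable processes with $\|u\|^2=\mathbb E\int_0^Tu_t^2dt<\infty$. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$ and $\|\cdot\|_{L^q}$ for that of $L^q(\mathbb R_+)$.

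Fix $\beta\in(0,1)$ and $X_0\in\mathbb R$. A trading rate $u\in\mathcal L^2$ produces the inventory $X_t=X_t^u=X_0+\int_0^tu_sds$ and the distortion $Z=G*u$ of (1.1). The unaffected price $S$ is the sum of $\int_0^\cdot\xi_sds$ and a square-integrable martingale. For $\lambda>0$ and $\gamma,\varrho\ge0$, the agent maximizes

$$\mathcal J(u)=\mathbb E\Big[-\int_0^T\Big(S_t+\frac\gamma2u_t+\lambda h(Z_t)\Big)u_t\,dt+X_TS_T-\frac12\int_0^TX_t^2\,dt-\frac\varrho2X_T^2\Big].$$

This is the functional of [1] without exogenous distortion. The running inventory penalty is positive and has been normalized to one. Integration by parts gives $\mathcal J(u)=X_0\mathbb ES_0+\frac12\|\xi\|^2-\mathcal R(u)$, where

$$\mathcal R(u)=\frac12\|X-\xi\|^2+\frac\gamma2\|u\|^2+\lambda\,\mathbb E\,\mathcal C_T(u)+\frac\varrho2\,\mathbb EX_T^2,\qquad \mathcal C_T(u)=\int_0^Th(Z_t)u_t\,dt.\tag{2.1}$$

Thus the signal $\xi$ is also the frictionless optimal position. We write $Y=X-\xi$ and call $\mathcal R^*=\inf_{u\in\mathcal L^2}\mathcal R(u)$ the *optimal loss*.

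**Definition 2.1.** A continuous function $h$ with $h(0)=0$ is an *admissible impact function* with exponent $c\in(0,1)$ if it is $C^1$ on $\mathbb R\setminus\{0\}$ and, for some $x_0\ge0$ and $C\geq 1$,

$$C^{-1}(x_0+|x|)^{c-1}\le h'(x)\le C(x_0+|x|)^{c-1},\qquad \lim_{|x|\to\infty}\frac{h'(x)}{c|x|^{c-1}}=1.$$

**Definition 2.2.** A signal $\xi$ is *admissible* if $\xi_0$ is deterministic and $d\xi_t=b_tdt+\sigma_tdW_t$, where:

1. $b$ is progressively measurable and $\sup_t\|b_t\|_q<\infty$ for all $q<\infty$;
2. $\sigma$ is adapted, takes values in an interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$, and is Hölder continuous of some fixed order, with a Hölder constant that has all moments.

The pure power $h_c$ is admissible. So are the Ornstein–Uhlenbeck drift of [1, Section 3.2] with positive volatility and, up to a constant factor, the impact functions $h_{x_0,c}$, $c<1$, used there. We assume from now on that $h$ and $\xi$ are admissible.

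**Proposition 2.3.** *For every $\lambda>0$ and $\gamma,\varrho\ge0$, the functional $\mathcal J$ is not concave.*

The proof is given in Section 4. The monotonicity condition of [1] implies concavity, so it never holds in our setting.

The small-impact limit is parametrized by the time scale $\varepsilon\to0$ on which the agent rebalances. Set

$$m=\begin{cases}1,&\beta<1/2,\\ \sqrt{\log(1/\varepsilon)},&\beta=1/2,\\ \varepsilon^{1/2-\beta},&\beta>1/2,\end{cases}$$

which is the typical size of the distortion. We keep $T,X_0,\varrho,h,\xi$ fixed and assume

$$\lambda=\varepsilon^{1+\beta}m^{1-c},\qquad \gamma/\varepsilon^2\to\bar\gamma\in[0,\infty).\tag{2.2}$$

The first relation only defines $\varepsilon$ in terms of $\lambda$, and $\gamma=0$ is allowed. The leading-order cost of entering and leaving the position will be

$$\Lambda_\partial=\frac{\sqrt{\bar\gamma}}2\Big((\xi_0-X_0)^2+\mathbf 1_{\{\varrho>0\}}\mathbb E\xi_T^2\Big).$$

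### 2.1 Main results for slow and critical decay

Let $\beta\le1/2$. For $a>0$ define

$$\psi_a(\omega)=\bar\gamma\omega^2+2a\sin\Big(\frac{\pi\beta}2\Big)|\omega|^{1+\beta},\qquad V(a)=\frac1{2\pi}\int_0^\infty\frac{\log(1+\psi_a(\omega))}{\omega^2}\,d\omega.$$

Let $f_a$ be the probability density on $(0,\infty)$ determined by

$$\int_0^\infty e^{-pr}f_a(r)\,dr=\frac1{\Phi_a(p)},\qquad \Phi_a(p)=\exp\Big(\frac1\pi\int_0^\infty\frac{p\log(1+\psi_a(\omega))}{p^2+\omega^2}\,d\omega\Big).\tag{2.3}$$

Lemma 5.1 shows that $f_a$ exists. It is the optimal rate for executing one unit under linear impact with coefficient $a$, and $V(a)$ is the resulting cost.

Let $\mathcal N$ be a standard normal variable, independent of everything else. The *effective slope* is $A_t=\bar h'(\zeta_t)$, where

$$\begin{aligned}
\bar h&=h,& \zeta_t&=Z_t^*:=(\xi_0-X_0)G(t)+\int_0^tG(t-s)\,d\xi_s &&\text{if }\beta<1/2,\\
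\bar h&=h_c,& \zeta_t&=\sigma_t\mathcal N/\sqrt\pi&&\text{if }\beta=1/2.
\end{aligned}$$

To define the strategy, fix an integer $n\ge1$ and let $[x]_n$ be the projection of $x$ onto $[1/n,n]$. Set $h'(0)=1$ if it is undefined, and put

$$\bar Z_t=(\xi_0-X_0)G(t+\varepsilon)+\int_0^tG(t-s+\varepsilon)\,d\xi_s,\qquad a_t=\big[m^{1-c}h'(\bar Z_t)\big]_n,$$

$$u_t^\circ=\int_0^t\frac1\varepsilon f_{a_s}\Big(\frac{t-s}\varepsilon\Big)\sigma_s\,dW_s.\tag{2.4}$$

Let $\tau=\varepsilon\sqrt{\bar\gamma+1/n}$ and $T'=T-n\tau\mathbf 1_{\{\varrho>0\}}$. The *completion* of a rate $u^\circ$ adds the drift, the initial trade and the final liquidation:

$$u_t=\begin{cases}u_t^\circ+u_t^\partial,& t\le T',\\[1mm] -X_{T'}\dfrac{\cosh((t-T')/\tau)}{\tau\sinh n},&T'<t\le T,\end{cases}\qquad u^\partial_t=b_t+\frac{\xi_0-X_0}\tau e^{-t/\tau}.\tag{2.5}$$

We denote the completion of (2.4) by $u^n$.

**Theorem 2.4.** *Let $0<\beta\le1/2$, let $h$ and $\xi$ be admissible, and assume (2.2). Then*

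$$\Lambda:=\mathbb E\int_0^T\sigma_t^2\,V(A_t)\,dt+\Lambda_\partial$$

*is positive and finite, and the following hold.*

**(i)** *$\lim_{\varepsilon\to0}\mathcal R^*/\varepsilon=\Lambda$.*

**(ii)** *$\lim_{n\to\infty}\limsup_{\varepsilon\to0}\mathcal R(u^n)/\varepsilon=\Lambda$.*

**(iii)** *If $u=u(\varepsilon)\in\mathcal L^2$ satisfies $\mathcal R(u)/\varepsilon\to\Lambda$, then for every $\kappa\in(0,T/2)$,*

$$\lim_{n\to\infty}\limsup_{\varepsilon\to0}\frac1\varepsilon\,\mathbb E\int_\kappa^{T-\kappa}\big(X_t^u-X_t^{u^n}\big)^2dt=0.$$

The proof is given in Section 5.

**Financial interpretation.** Without slippage, and up to the truncation, an innovation arriving at time $s$ is executed over a period proportional to $(\lambda h'(\bar Z_s))^{1/(1+\beta)}$. Under concave impact the agent therefore rebalances faster when her accumulated distortion is large. The tracking error $X^{u^n}-\xi$ is of order $\sqrt\varepsilon$, so part (iii) identifies the leading term of this error for any optimizer.

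### 2.2 Main result for fast decay

For $\beta>1/2$ the distortion fluctuates on the rebalancing time scale, and its slope cannot be frozen. For a Brownian motion $w$, a rate $v$ and $\sigma,R>0$, define

$$Q_R(\sigma,w,v)=\int_0^R\Big(\frac12y_r^2+\frac{\bar\gamma}2v_r^2+h_c\big((G*v)_r\big)v_r\Big)dr,\qquad y_r=\int_0^rv_s\,ds-\sigma w_r.\tag{2.6}$$

Let $K_R(\sigma,\bar\gamma)=R^{-1}\inf_v\mathbb E\,Q_R(\sigma,w,v)$, where $v$ ranges over the square-integrable rates that are progressively measurable for the filtration of $w$.

**Theorem 2.5.** *Let $1/2<\beta<1$. The limit $K(\sigma,\bar\gamma)=\lim_{R\to\infty}K_R(\sigma,\bar\gamma)$ exists in $(0,\infty)$ for all $\sigma>0$ and $\bar\gamma\ge0$. If $h$ and $\xi$ are admissible and (2.2) holds, then*

$$\lim_{\varepsilon\to0}\frac{\mathcal R^*}\varepsilon=\mathbb E\int_0^TK(\sigma_t,\bar\gamma)\,dt+\Lambda_\partial.$$

The proof is given in Section 6.

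## 3 Closed-form illustrations

### 3.1 Negligible slippage

Set $q=(1-c)/(1+\beta)$ and $\mu_q=\mathbb E|\mathcal N|^{-q}=2^{-q/2}\Gamma(\frac{1-q}2)/\sqrt\pi$.

**Corollary 3.1.** *If $h$ and $\xi$ are admissible and (2.2) holds with $\bar\gamma=0$, then $\mathcal R^*$ is asymptotically equivalent to (1.2), with*

$$C_\beta=\frac{\big(2\sin(\pi\beta/2)\big)^{1/(1+\beta)}}{2\sin\big(\pi/(1+\beta)\big)},\qquad C_c'=C_{1/2}\,c^{2/3}\mu_{2(1-c)/3}\Big(\frac{3\pi}2\Big)^{\frac{1-c}3},\qquad K_{\beta,c}=K(1,0).$$

*Proof.* Since $\int_0^\infty\omega^{-2}\log(1+\omega^{1+\beta})d\omega=\pi/\sin(\pi/(1+\beta))$, we have $V(a)=C_\beta a^{1/(1+\beta)}$. For $\beta<1/2$, (2.2) gives $\varepsilon=\lambda^{1/(1+\beta)}$. For $\beta=1/2$ it gives $\varepsilon\sim\lambda^{2/3}(\frac23\log\frac1\lambda)^{-(1-c)/3}$, and for $\beta>1/2$ it gives $\varepsilon=\lambda^\vartheta$.

Replacing $v$ by $\sigma v$ in (2.6) and rescaling time by $\sigma^{-(1-c)\vartheta}$ yields $K(\sigma,0)=\sigma^{2-(1-c)\vartheta}K(1,0)$. Now apply Theorems 2.4 and 2.5. ∎

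### 3.2 Fixed impact and long horizons

For a Brownian signal, the small parameter can be exchanged for a long horizon.

**Corollary 3.2.** *Let $h=h_c$, $\xi=W$, $\lambda=1$ and $X_0=\gamma=\varrho=0$. As $T\to\infty$,*

$$\frac{\mathcal R^*}T\sim\begin{cases}
C_\beta\,c^{\frac1{1+\beta}}\mu_q\,\dfrac{\big(\sqrt{1-2\beta}\,\Gamma(1-\beta)\big)^q}{1-q(\frac12-\beta)}\;T^{-q(\frac12-\beta)},&\beta<\frac12,\\[3mm]
C_{1/2}\,c^{2/3}\mu_q\,(\pi/\log T)^{q/2},&\beta=\frac12,\\[1mm]
K_{\beta,c},&\beta>\frac12.\end{cases}$$

*In particular, the long-run average loss vanishes if and only if $\beta\le1/2$.*

*Proof.* By Brownian scaling, $\mathcal R^*$ is $T^2$ times the optimal loss on $[0,1]$ with impact level $T^{-1/\vartheta}$, where $\vartheta$ is given by the formula in (1.2) for every $\beta$. For $\beta<1/2$, $Z_t^*$ is centered Gaussian with variance $t^{1-2\beta}/((1-2\beta)\Gamma(1-\beta)^2)$. Apply Corollary 3.1. ∎

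## 4 Preliminary estimates and proof of Proposition 2.3

Functions of time are extended by zero to negative times, unless stated otherwise. We write

$$\Delta_r\varphi=\varphi-\varphi(\cdot-r),\qquad \varphi^{(\theta)}=\frac1\theta\int_0^\theta\varphi(\cdot-r)\,dr,\qquad \nu=1-\beta,\qquad\delta=\varepsilon^{1/2-\beta}.$$

Constants $C$ do not depend on $\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\to0$ with all auxiliary parameters fixed. Let $k(r)=r^{-\nu}/\Gamma(\beta)$ and $j=-k'$ on $(0,\infty)$. With $\hat\varphi(\omega)=\int e^{-i\omega r}\varphi(r)dr$, we have the standard identities

$$\begin{gathered}k*G=1,\qquad \int_0^\infty(1-e^{-i\omega r})j(r)\,dr=(i\omega)^\nu,\\ \|\Delta_rG\|_{L^1}=Cr^\nu,\qquad\widehat{\Delta_rG}(\omega)=(1-e^{-i\omega r})(i\omega)^{-\nu}.\end{gathered}\tag{4.1}$$

### 4.1 A positive representation of the impact cost

Let $H(x)=\int_0^xh$ and

$$B(x,y)=H(x)-H(y)-h(y)(x-y)=(x-y)^2\int_0^1(1-s)h'(y+s(x-y))\,ds.\tag{4.2}$$

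The function $B$ is convex in $x$. With $d=|x-y|$, and $\asymp$ denoting two-sided bounds up to constants,

$$|h(x)-h(y)|\asymp d\,(x_0+|y|+d)^{c-1},\qquad B(x,y)\asymp d^2(x_0+|y|+d)^{c-1}.\tag{4.3}$$

The lower bounds follow directly from Definition 2.1, as do the upper bounds when $2d\le x_0+|y|$. In the remaining case use $\int_0^1|y\pm sd|^{c-1}ds\le Cd^{c-1}$. In particular,

$$|h(x)-h(y)|\le Cd^c,\qquad B(x,y)\le Cd^{1+c},\qquad |x|^{1+c}\le C(1+H(x)).$$

Identity (4.4) below is the classical chain rule for fractional derivatives [19]. It is used in [13] to exclude price manipulation.

**Lemma 4.1.** *Let $T_1>0$, $u\in L^2(0,T_1)$, $Z=G*u$ and $\mathcal E(r)=\int_0^{T_1}h(Z_t)\Delta_rZ_t\,dt$. Then $\mathcal E(r)\ge\int_0^{T_1}B(Z_{t-r},Z_t)dt\ge0$, and*

$$\mathcal C_{T_1}(u)=\int_0^\infty\mathcal E(r)j(r)\,dr=\int_0^{T_1}\!\!\int_0^\infty B(Z_{t-r},Z_t)j(r)\,dr\,dt+\big(k*H(Z)\big)(T_1).\tag{4.4}$$

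*Moreover, for all $\theta>0$,*

$$\int_0^{T_1}B(Z_t^{(\theta)},Z_t)\,dt\le\frac1\theta\int_0^\theta\mathcal E(r)\,dr\le C\theta^\nu\,\mathcal C_{T_1}(u).\tag{4.5}$$

*Proof.* By (4.2), $\mathcal E(r)=\int_0^{T_1}B(Z_{t-r},Z_t)dt+\int_{T_1-r}^{T_1}H(Z_t)dt$.

By (4.1), the function $\int_\eta^{1/\eta}\Delta_rZ\,j(r)dr$ is obtained from $u$ by a Fourier multiplier that is bounded uniformly in $\eta$ and tends pointwise to $1$ as $\eta\to0$. It therefore converges to $u$ in $L^2$. Pairing it with $h(Z)\in L^2(0,T_1)$ and using monotone convergence gives (4.4).

Estimate (4.5) follows from Jensen's inequality and from $j\ge j(\theta)$ on $(0,\theta]$. ∎

In particular, all four terms of $\mathcal R$ are nonnegative.

*Proof of Proposition 2.3.* Take nonzero, nonnegative $\chi_1,\chi_2\in C_c^\infty(0,T)$, with the support of $\chi_1$ strictly to the left of that of $\chi_2$. The deterministic rates $u_i=\int_0^\infty\Delta_r\chi_i\,j(r)dr$ satisfy $G*u_i=\chi_i$. For $N,s\in\mathbb R$,

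$$\mathcal C_T(Nu_1+su_2)=\mathcal C_T(Nu_1)+\mathcal C_T(su_2)+Ng(s),\qquad g(s)=\int_0^Th(s\chi_2)u_1\,dt.$$

Since $u_1<0$ on the support of $\chi_2$, the function $g$ is nonconstant. It is also sublinear, so one of its second differences is nonzero. The corresponding second difference in $s$ of all other terms of $\mathcal R(Nu_1+su_2)$ does not depend on $N$. A suitable $N$ makes the total negative, so $\mathcal R$ is not convex. ∎

### 4.2 Boundary layers

**Lemma 4.2.** **(i)** *Let $I=[\kappa,T-\kappa]$ and suppose $\mathcal R(u)=O(\varepsilon)$. Then, with $C_\partial=\sqrt{\bar\gamma}\,\overline\sigma^2$,*

$$\liminf_{\varepsilon\to0}\frac1{2\varepsilon}\,\mathbb E\int_{[0,T]\setminus I}(Y_t^2+\gamma u_t^2)\,dt\ge\Lambda_\partial-C_\partial\kappa.$$

**(ii)** *Let $u^\circ\in\mathcal L^2$ and $Y_t^\circ=\int_0^tu_s^\circ ds-\int_0^t\sigma_sdW_s$ satisfy $\sup_t\mathbb E[\varepsilon(u_t^\circ)^2+\varepsilon^{-1}(Y_t^\circ)^2]\le C$. Then the completion $u$ of $u^\circ$ satisfies*

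$$\mathcal R(u)\le\frac12\|Y^\circ\|^2+\frac\gamma2\|u^\circ\|^2+\lambda\,\mathbb E\,\mathcal C_{T'}(u)+\varepsilon\Lambda_{\partial,n}+o(\varepsilon),$$

*where $\Lambda_{\partial,n}\to\Lambda_\partial$ as $n\to\infty$. If $\beta>1/2$, then $\mathcal C_{T'}(u)$ can be replaced by $\mathcal C_T(u^\circ)$.*

*Proof.* (i) Let $\chi$ be continuous, zero on $I$, and linear on the two remaining intervals, with $\chi(0)=-1$ and $\chi(T)=1$. Then $\frac12(Y^2+\gamma u^2)\ge\sqrt\gamma\,\chi Yu$. By Itô's formula,

$$\mathbb E\int_0^T\chi Yu\,dt=\frac12\big(Y_0^2+\mathbb EY_T^2\big)+\mathbb E\int_0^T\Big(\chi Yb-\frac12\chi'Y^2-\frac12\chi\sigma^2\Big)dt.$$

The claim follows because $\|Y\|\to0$, and $\|X_T\|_2\to0$ when $\varrho>0$.

(ii) On $[0,T']$ we have $Y_t=Y_t^\circ+Y_0e^{-t/\tau}$. On $[T',T]$ we have $Y_t=-\xi_T\sinh((t-T')/\tau)/\sinh n+o(1)$ in $L^2(\mathbb P)$, uniformly in $t$. The cross terms on $[0,T']$ are $O(\varepsilon^{3/2})$. Also $\varrho X_T^2=0$, and $\gamma\le\tau^2$ for small $\varepsilon$. Hence the quadratic terms of $\mathcal R$ obey the stated bound with

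$$\Lambda_{\partial,n}=\tfrac12\sqrt{\bar\gamma+1/n}\,\big(Y_0^2+\mathbf 1_{\{\varrho>0\}}\coth(n)\,\mathbb E\xi_T^2\big).$$

Next, $\|u_t\|_2\le C/\varepsilon$ and $\|X_t\|_2\le C$. Split $G*u$ at lag $\varepsilon$ and integrate the far part by parts. This gives $\|Z_t\|_2\le C\varepsilon^{-\beta}$, and the same bound holds for $Z^\circ=G*u^\circ$. Moreover,

$$\lambda\varepsilon^{-c\beta}=\varepsilon(\varepsilon^\beta m)^{1-c}=o(\varepsilon).\tag{4.6}$$

Therefore $\lambda\mathbb E\int h(Z_t)v_tdt$ and $\lambda\mathbb E\int h(Z^\circ_t)v_tdt$ are $o(\varepsilon)$ whenever $\int\|v_t\|_2dt\le C$. Taking $v=u\mathbf 1_{(T',T]}$ proves the first claim.

Let $\beta>1/2$. The same estimate removes $u^\partial$ and $u^\circ\mathbf 1_{(T',T]}$. On $[0,T']$ we have $\|Z_t-Z_t^\circ\|_2\le Ct^{-\beta}$. So replacing $h(Z)u^\circ$ by $h(Z^\circ)u^\circ$ costs at most $C\lambda\varepsilon^{-1/2}=C\varepsilon m^{-c}=o(\varepsilon)$. ∎

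## 5 Proof of Theorem 2.4

In this section $\beta\le1/2$, so $\delta/m\to0$. Constants may depend on $n$ and $\kappa$.

### 5.1 The linear problem

Let $\bar F_a(r)=\int_r^\infty f_a$ for $r\geq0$, and set $z_a=G*f_a$ and $D_a=\int_0^\infty\|\Delta_rz_a\|_{L^2}^2\,j(r)dr$. The factorization in the next lemma is classical (see [12, Section 3]).

**Lemma 5.1.** *Formula (2.3) defines a completely monotone probability density, which is pointwise continuous in $a$. For $a\in[1/n,n]$,*

$$f_a(r)\le f^*(r):=C\min(r^{-\nu/2},r^{-2-\beta}),\qquad\bar F_a(r)\le C(1+r)^{-1-\beta}.\tag{5.1}$$

*For all $v\in L^1\cap L^2(\mathbb R_+)$ and $x=\int_0^\cdot v$,*

$$-\int_0^\infty\bar F_a\,x+\bar\gamma\int_0^\infty f_a\,v+a\int_0^\infty\big\langle\Delta_rz_a,\Delta_r(G*v)\big\rangle_{L^2}\,j(r)\,dr=0.\tag{5.2}$$

*Moreover,*

$$\int_0^\infty\bar F_a=2V(a)=\|\bar F_a\|_{L^2}^2+\bar\gamma\|f_a\|_{L^2}^2+aD_a.\tag{5.3}$$

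*Proof.* We use two facts from [17, Theorems 6.10 and 7.3]. A positive function $\varphi$ with $\varphi(0+)=1$ is a complete Bernstein function if and only if $\log\varphi(s)=\int_0^\infty\frac s{t(t+s)}\eta(t)dt$ for some measurable $0\le\eta\le1$. In that case $1/\varphi$ is a Stieltjes function.

Apply the first fact to $\varphi(s)=1+\psi_a(\sqrt s)$. Substituting $t=y^2$ and inserting the result in (2.3) gives

$$\log(1+\psi_a(\omega))=\int_0^\infty\frac{2\omega^2\,\eta(y^2)}{y(y^2+\omega^2)}\,dy,\qquad\log\Phi_a(p)=\int_0^\infty\frac{p\,\eta(y^2)}{y(y+p)}\,dy.$$

So $\Phi_a$ is a complete Bernstein function and $|\Phi_a(i\omega)|^2=1+\psi_a(\omega)$. From (2.3) we get $\Phi_a(0+)=1$, $\Phi_a'(0+)=2V(a)$ and $\Phi_a(p)^2\ge2a\sin(\pi\beta/2)p^{1+\beta}$. Thus $1/\Phi_a$ is the Laplace transform of a completely monotone probability density with mean $2V(a)$. These densities are monotone and weakly continuous in $a$, hence pointwise continuous in $a$.

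Monotonicity gives $rf_a(r)\le e/\Phi_a(1/r)$, which is the bound $f_a(r)\le Cr^{-\nu/2}$. The difference of two independent samples from $f_a$ has characteristic function $1/(1+\psi_a)$. By the truncation inequality, its tail at $r\ge1$ is at most $Cr\int_0^{2/r}\psi_a\le Cr^{-1-\beta}$. The median of $f_a$ is at most $4V(a)$, so the symmetrization inequality gives the bound on $\bar F_a$. The inequality $f_a(r)\le\frac2r\bar F_a(r/2)$ completes (5.1).

For (5.2), first let $v$ have compact support and zero integral. Then $x\in H^1(\mathbb R)$ and $\hat x\in L^1$. By (4.1) and Plancherel's theorem, the last two terms of (5.2) add up to $\frac1{2\pi}\int\omega^{-2}\psi_a\overline{\hat f_a}\,\hat v$. Since $(1+\psi_a)\overline{\hat f_a}=\Phi_a(i\omega)$, the left side of (5.2) equals

$$-\frac1{2\pi}\int_{\mathbb R}\hat x(\omega)\frac{\Phi_a(i\omega)-1}{i\omega}\,d\omega.$$

By the Lévy–Khintchine formula, $(\Phi_a(p)-1)/p$ is the Laplace transform of a measure $\mu$ on $[0,\infty)$ of mass $2V(a)$. The last display therefore equals $-\int x(-r)\mu(dr)=0$.

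The left side of (5.2) is continuous on $L^1\cap L^2$, and it tends to zero along $v=L^{-1}\mathbf 1_{[0,L]}$ as $L\to\infty$. This removes both restrictions on $v$. Taking $v=f_a$ gives (5.3). ∎

Since $V$ is nonnegative, increasing and concave, $V(a)\le V(1)\max(1,a)$.

We also need bounds that are uniform in $a\in[1/n,n]$. Put

$$z^*=G*f^*,\qquad\varphi_r^*=|\Delta_rG|*f^*\ge|\Delta_rz_a|,\qquad N_r=\|\varphi_r^*\|_{L^2},\qquad\Upsilon(s)=\int_0^\infty\varphi_r^*(s)^2j(r)\,dr.$$

Young's inequality gives $N_r\le Cr^\nu$ and $z^*\in L^2(0,2)$. For $s\ge2$ and $r\le s/4$, splitting the convolutions at $s/2$ gives

$$z^*(s)\le Cs^{-\beta},\qquad|z_a(s)-G(s+1)|\le Cs^{-1-\beta},\qquad\varphi_r^*(s)\le C\big(rs^{-1-\beta}+r^\nu s^{-2-\beta}\big).\tag{5.4}$$

For all $r$ and $s$ we also have $\varphi_r^*(s)\le z^*(s)+z^*(s-r)$. Integrating these bounds yields

$$\Upsilon(s)\le Cs^{-1-\beta}\log s\quad(s\ge2),\qquad\int_0^\infty\big(N_r^2+N_r^{1+c}\big)j(r)\,dr<\infty.\tag{5.5}$$

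### 5.2 The slope can be frozen

**Lemma 5.2.** *For every $q\in(0,1)$ there is $C$ such that $\mathbb E|x+\bar Z_t|^{-q}\le C(m\sqrt t)^{-q}$ for all $x\in\mathbb R$, $t\in(0,T]$ and small $\varepsilon$.*

*Proof.* Let $\varsigma^2=\int_0^tG(s+\varepsilon)^2ds$. Since $G$ decreases, $\varsigma^2\ge tm^2/C$. Put $g_s=G(t-s+\varepsilon)/\varsigma$ and $U_s=x'+\int_0^sg\,d\xi$, with $x'\in\mathbb R$ arbitrary. It suffices to show that $\mathbb P(|U_t|\le\rho)\le C\rho^{q'}$ for $\rho\in(0,1)$, with $q'$ arbitrarily close to $1$.

Fix $\eta\in(0,1)$ and let $t_0=t(1-\rho^\eta)$. As $g$ increases, $\int_{t_0}^tg^2\ge\rho^\eta$. Let $t_1$ be the first time $s\ge t_0$ at which $|\sigma_s^2/\sigma_{t_0}^2-1|\ge\eta$ or $\int_{t_0}^sb^2\ge1$. Definition 2.2 and Markov's inequality give $\mathbb P(t_1\le t)\le C\rho$.

We use a Gaussian barrier. Set $p=(1-\eta)/(1+2\eta)$ and

$$\Sigma_s=\rho^2+(1+2\eta)\sigma_{t_0}^2\int_s^tg^2,\qquad\Psi_s=\Sigma_s^{-p/2}\exp\Big(-\frac{U_s^2}{2\Sigma_s}\Big).$$

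On $[t_0,t_1\wedge t]$, the drift of $\Psi$ divided by $\Psi$ is

$$\frac{g^2}{2\Sigma}\big((1-\eta)\sigma_{t_0}^2-\sigma^2\big)+\frac{g^2U^2}{2\Sigma^2}\big(\sigma^2-(1+2\eta)\sigma_{t_0}^2\big)-\frac{gUb}\Sigma\le\frac{b^2}{2\eta\underline\sigma^2}.$$

Hence $\mathbb E[\Psi_t\mathbf 1_{\{t_1>t\}}]\le C\,\mathbb E\Psi_{t_0}\le C\rho^{-\eta p/2}$. On $\{|U_t|\le\rho\}$ we have $\Psi_t\ge e^{-1/2}\rho^{-p}$. Thus $\mathbb P(|U_t|\le\rho)\le C\rho^{p(1-\eta/2)}$, and the exponent tends to $1$ as $\eta\to0$. ∎

Call $\varphi=(\varphi_a)_{a\in[1/n,n]}$ a *kernel family* if $\varphi_a(r)$ vanishes for $r<0$, is continuous in $a$, and is dominated by some $\varphi^*\in L^2$. For an interval $I\subset[0,T]$ and $t\ge0$, set

$$M_t^I[\varphi]=\varepsilon^{-1/2}\int_I\varphi_{a_s}\Big(\frac{t-s}\varepsilon\Big)\sigma_s\,dW_s.$$

By the Burkholder–Davis–Gundy inequality, for every $q<\infty$,

$$\|M_t^I[\varphi]\|_q^2\le\frac C\varepsilon\int_I\varphi^*\Big(\frac{t-s}\varepsilon\Big)^2ds\le C\|\varphi^*\|_{L^2}^2.\tag{5.6}$$

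In particular, this norm tends to zero when $t$ lies outside the closure of $I$. Write $A_t^n=[A_t]_n$.

**Lemma 5.3.** *We have $\mathbb E\int_0^T(A_t+A_t^{-1})dt<\infty$. For $t$ in the interior of $I$, $\zeta_t\ne0$ almost surely and*

$$\big(\bar Z_t/m,\ \sigma_t,\ a_t,\ M_t^I[\varphi]\big)\longrightarrow\big(\zeta_t,\ \sigma_t,\ A^n_t,\ \sigma_t\|\varphi_{A_t^n}\|_{L^2}\,\mathcal N'\big)\quad\text{in law},$$

*where $\mathcal N'$ is a further independent standard normal variable.*

*Proof.* If $\beta<1/2$, then $\bar Z_t\to Z_t^*$ in $L^2(\mathbb P)$.

If $\beta=1/2$, fix $\ell\in(0,t)$. Then $\bar Z_t/m$ differs from $\sigma_{t-\ell}\,m^{-1}\int_{t-\ell}^tG(t-s+\varepsilon)dW_s$ by a term whose $L^2$ norm vanishes as $\varepsilon\to0$ and then $\ell\to0$. The normalized integral is Gaussian and independent of $\mathcal F_{t-\ell}$, and its variance tends to $1/\pi$.

In both cases $(\bar Z_t/m,\sigma_t)\to(\zeta_t,\sigma_t)$ in law. Lemma 5.2 and Fatou's lemma give $\zeta_t\ne0$ almost surely and $\mathbb EA_t\le Ct^{(c-1)/2}$. Also $A_t^{-1}\le C(1+|\zeta_t|)$, which proves the integrability claim.

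For fixed $r$, scaling gives $\|\bar Z_t-\bar Z_{t-\varepsilon r}\|_2=O(\delta)=o(m)$. Moreover $m^{1-c}h'(my)\to\bar h'(y)$ locally uniformly on $\{y\ne0\}$. So $a_t\to A^n_t$ jointly in law with the variables above, and $a_{t-\varepsilon r}-a_t\to0$ in probability.

Restrict $M_t^I[\varphi]$ to $s\ge t-\varepsilon R$. By (5.6), the error is uniformly small for large $R$. Then replace $(a_s,\sigma_s)$ by its value at $t-\varepsilon R$. By dominated convergence, this second error vanishes as $\varepsilon\to0$. Given $\mathcal F_{t-\varepsilon R}$, the resulting integral is centered Gaussian with variance $\sigma_{t-\varepsilon R}^2\int_0^R\varphi_{a_{t-\varepsilon R}}^2$. Let $\varepsilon\to0$ and then $R\to\infty$. ∎

We rescale $B$ accordingly. By (4.3),

$$\mathcal B(d,y):=m^{1-c}\delta^{-2}B(my-\delta d,my)\asymp d^2\Big(\frac{x_0}m+|y|+\frac\delta m|d|\Big)^{c-1}.\tag{5.7}$$

By (4.2), $\mathcal B(d,y)\to\frac12\bar h'(y)d^2$ locally uniformly on $\{y\ne0\}$. By (2.2),

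$$\frac\lambda\varepsilon\int_0^\infty B(Z_{t-r},Z_t)j(r)\,dr=\int_0^\infty\mathcal B\Big(\frac{\Delta_{\varepsilon r}Z_t}\delta,\frac{Z_t}m\Big)j(r)\,dr.\tag{5.8}$$

### 5.3 The upper bound

**Lemma 5.4.** *For every $n$,*

$$\limsup_{\varepsilon\to0}\frac{\mathcal R(u^n)}\varepsilon\le\mathbb E\int_0^T\sigma_t^2\Big(V(A_t^n)+\frac{A_t-A_t^n}2D_{A_t^n}\Big)dt+\Lambda_{\partial,n}.$$

*Proof.* Write $M=M^{[0,T]}$. The stochastic Fubini theorem gives

$$u^\circ=\varepsilon^{-1/2}M[f],\qquad Y^\circ=-\varepsilon^{1/2}M[\bar F],\qquad G*u^\circ=\delta M[z].$$

By (5.6), Lemma 4.2(ii) applies. By Lemma 5.3,

$$\frac{\|Y^\circ\|^2+\gamma\|u^\circ\|^2}{\varepsilon}\to\mathbb E\int_0^T\sigma_t^2\big(\|\bar F_{A_t^n}\|_{L^2}^2+\bar\gamma\|f_{A_t^n}\|_{L^2}^2\big)dt.$$

In view of (5.3), it remains to prove

$$\limsup_{\varepsilon\to0}\frac\lambda\varepsilon\,\mathbb E\,\mathcal C_{T'}(u^n)\le\frac12\,\mathbb E\int_0^T\sigma_t^2A_tD_{A_t^n}\,dt.\tag{5.9}$$

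Let $Z=G*(u^\circ+u^\partial)$ on $[0,T]$. This is the distortion of $u^n$ up to time $T'$. Since $\|Z_t\|_2\le C(m+t^{-\beta})$ and $\beta(1+c)<1$, the last term of (4.4) contributes $O(\varepsilon^\beta m^2)=o(1)$.

For the other term we use (5.8), with $\delta^{-1}\Delta_{\varepsilon r}Z_t=M_t[\Delta_rz]+\delta^{-1}(\Delta_{\varepsilon r}G*u^\partial)_t$. By convexity of $\mathcal B$ in $d$, for $\eta\in(0,1)$ this term is at most

$$(1-\eta)\int_0^T\!\!\int_0^\infty\mathbb E\,\mathcal B\Big(\frac{M_t[\Delta_rz]}{1-\eta},\frac{Z_t}m\Big)j(r)\,dr\,dt+C_\eta\frac\lambda\varepsilon\int_0^\infty\mathbb E\int_0^T|\Delta_rG*u^\partial|^{1+c}dt\;j(r)\,dr.\tag{5.10}$$

Let $p=1+c$. On $[0,T]$ we have $\mathbb E\|u^\partial\|_{L^p}^p\le C\varepsilon^{-c}$ and $\mathbb E\|u^\partial\|_{L^1}^p\le C$. Also $\|\Delta_rG\|_{L^p}^p=Cr^{1-\beta p}$. By Young's inequality, the last integral in (5.10) is at most

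$$C\int_0^\infty\min\big(\varepsilon^{-c}r^{\nu p},\,r^{1-\beta p}\big)j(r)\,dr=C\varepsilon^{-c\beta}.$$

By (4.6), the second term of (5.10) tends to zero.

For the first term, write $Z_t=\bar Z_t+x_t+\delta U_t$, where

$$U_t=M_t\big[z-G(\cdot+1)\mathbf 1_{\mathbb R_+}\big]+\delta^{-1}\int_0^t\big(G(t-s)-G(t-s+\varepsilon)\big)b_s\,ds.$$

The remainder $x_t$ is deterministic and tends to zero for each $t>0$. By (5.4) and (5.6), all moments of $U_t$ are uniformly bounded.

For $d\neq0$ we have $|\bar Z_t+x_t|\le(|Z_t|+\delta|d|)(1+|U_t|/|d|)$. Hence (5.7) gives

$$\mathcal B(d,Z_t/m)\le C\Big|\frac{\bar Z_t+x_t}m\Big|^{c-1}|d|^{1+c}\big(|d|+|U_t|\big)^{1-c}.$$

By Lemma 5.2, (5.6) and Hölder's inequality, the random variable $\mathcal B$ in (5.10) has $L^q(\mathbb P)$ norm at most $C_\eta t^{(c-1)/2}(N_r^{1+c}+N_r^2)$ for some $q>1$. By Lemma 5.3, its expectation converges to

$$\frac1{2(1-\eta)^2}\,\mathbb E\big[\sigma_t^2A_t\|\Delta_rz_{A_t^n}\|_{L^2}^2\big].$$

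Dominated convergence applies by (5.5). Letting $\eta\to0$ gives (5.9). ∎

### 5.4 The lower bound

An agent might try to push the distortion into a region where $h$ is flat. The next lemma shows that this is too expensive.

**Lemma 5.5.** *If $\mathcal R(u)=O(\varepsilon)$, then $\mathbb E\int_0^T|Z_t-\bar Z_t|dt=o(m)$.*

*Proof.* We have $Z^{(\varepsilon)}=\varepsilon^{-1}\Delta_\varepsilon G*(X-X_0)$, and hence

$$Z_t^{(\varepsilon)}=\varepsilon^{-1}(\Delta_\varepsilon G*Y)_t+(\xi_0-X_0)G^{(\varepsilon)}(t)+\int_0^tG^{(\varepsilon)}(t-s)\,d\xi_s.$$

By scaling, $\|G^{(\varepsilon)}-G(\cdot+\varepsilon)\|_{L^2}=C\delta$. Together with $\|Y\|\le C\sqrt\varepsilon$, this gives $\|Z^{(\varepsilon)}-\bar Z\|\le C\delta=o(m)$. Also $\|\bar Z\|\le Cm$.

Let $d=|Z-Z^{(\varepsilon)}|/m$ and $U=1+|Z^{(\varepsilon)}|/m$. By (4.3), (4.5) and $\mathbb E\,\mathcal C_T(u)\le C\varepsilon/\lambda$,

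$$\mathbb E\int_0^Td^2(U+d)^{c-1}dt\le C(\delta/m)^2\to0.$$

The Cauchy–Schwarz inequality gives $(\mathbb E\int d)^2\le o(1)\,\mathbb E\int(U+d)$. Since $\|U\|\le C$, it follows that $\mathbb E\int d\to0$. ∎

**Lemma 5.6.** *Let $I=[\kappa,T-\kappa]$ and suppose $\mathcal R(u)=O(\varepsilon)$. Then*

$$\liminf_{\varepsilon\to0}\frac1\varepsilon\Big(\mathcal R(u)-\frac12\mathbb E\int_I(X^u_t-X^{u^n}_t)^2dt\Big)\ge\mathbb E\int_I\sigma_t^2\Big(V(A_t^n)-\frac{V(1)}{nA_t}\Big)dt+\Lambda_\partial-C_\partial\kappa.$$

*Proof.* It suffices to prove the bound along a subsequence of any given sequence $\varepsilon\to0$. By Lemma 5.5, we may assume that $\mathbb E|Z_t-\bar Z_t|/m$ tends to zero for almost every $t\le T$ and is dominated by an integrable function.

Set $u_t=0$ and $\xi_t=\xi_T$ for $t>T$. Then $\mathcal C_{T_1}(u)=\mathcal C_T(u)$ for all $T_1\ge T$, and $\mathbb E\,\mathcal C_T(u)\le C\varepsilon^{-\beta}$. The last term of (4.4) and the identity $X-X_0=k*Z$ give

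$$\mathbb E|Y_T|^{1+c}+\sup_{t\ge T}\mathbb E\int_t^{t+1}|Z_s|^{1+c}ds\le C\varepsilon^{-\beta}.\tag{5.11}$$

Write $M=M^I$ and define

$$y=\varepsilon^{-1/2}Y,\qquad v=\varepsilon^{1/2}u,\qquad d_{t,r}=\delta^{-1}\Delta_{\varepsilon r}Z_t,\qquad P_{t,r}=M_t\big[(a\Delta_rz_a)_a\big].$$

*Step 1: the dual identity.* For $F\in L^2(\mathbb P)$, let $(\partial_sF)_{s\le T}$ be its Kunita–Watanabe integrand with respect to $W$. It is characterized by $\mathbb E[F\int g\,dW]=\mathbb E\int g_s\,\partial_sF\,ds$ for all square-integrable predictable $g$. The map $\partial$ is a linear contraction, so it commutes with time integrals. If $F$ is $\mathcal F_t$-measurable, then $\partial_sF=0$ for $s>t$.

Put $v^s(r)=\varepsilon\,\partial_su_{s+\varepsilon r}$ for $r\ge0$. Since $u$ is adapted,

$$\partial_sX_{s+\varepsilon r}=\int_0^rv^s,\qquad\partial_sZ_{s+\varepsilon r}=\varepsilon^{-\beta}(G*v^s)(r).$$

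Apply (5.2) with $a=a_s$ to $v^s$, multiply by $\sigma_s$, and integrate over $I\times\Omega$. Fubini's theorem applies because $v^s$ is supported in $[0,T/\varepsilon]$ and $\mathbb E\int\|v^s\|_{L^2}^2ds<\infty$. We obtain

$$\int_0^\infty\mathbb E\Big[-\varepsilon^{-1/2}M_t[\bar F]X_t+\bar\gamma M_t[f]v_t+\int_0^\infty P_{t,r}d_{t,r}\,j(r)\,dr\Big]dt=0.$$

Now insert $X=Y+\xi$. By (5.3), the martingale part of $\xi$ contributes $-2\mathbb E\int_I\sigma_s^2V(a_s)ds$. The drift contributes

$$-\int_0^T\mathbb E\Big[b_t\int_{I\cap[0,t]}\Big(\int_{(t-s)/\varepsilon}^\infty\bar F_{a_s}\Big)\sigma_s\,dW_s\Big]dt,$$

which tends to zero by (5.1).

The terms $M[\bar F]y$ and $\bar\gamma M[f]v$ are negligible outside $I$. On $[0,T]\setminus I$ this follows from (5.6), because $y$ and $\bar\gamma v$ are bounded in $\mathcal L^2$. For $t>T$ we have $v_t=0$ and $\|M_t[\bar F]\|_q\le C\varepsilon^{1/2+\beta}(t-T+\kappa)^{-1-\beta}$. By (5.11), the contribution of $t>T$ is $O(\varepsilon^{\beta-\beta/(1+c)})$. Using Lemma 5.3, we conclude that

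$$\mathbb E\int_I\big(-M[\bar F]y+\bar\gamma M[f]v\big)dt+\mathbb E\int_0^\infty\!\!\int_0^\infty P_{t,r}d_{t,r}\,j(r)\,dr\,dt\to2\,\mathbb E\int_I\sigma_t^2V(A_t^n)\,dt.\tag{5.12}$$

*Step 2: the conjugate cost.* Let $\mathcal B^*(P,x)=\sup_d\{Pd-\mathcal B(d,x)\}$. If $Pd\ge\mathcal B(d,x)$, then (5.7) gives $|d|\le C|P|(1+|x|+\delta|d|/m)^{1-c}$. So either $\delta|d|/m\le1+|x|$, or $\delta|d|/m\le C|\delta P/m|^{1/c}$. Hence

$$0\le\mathcal B^*(P,x)\le CP^2\big(1+|x|+|\delta P/m|^{1/c}\big)^{1-c}.\tag{5.13}$$

The same argument confines the supremum to a locally bounded range of $d$. Thus $\mathcal B^*(P,x)\to P^2/(2\bar h'(x))$ locally uniformly on $\{x\ne0\}$. We claim that

$$\int_0^\infty\!\!\int_0^\infty\mathbb E\,\mathcal B^*\Big(P_{t,r},\frac{Z_t}m\Big)j(r)\,dr\,dt\to\mathbb E\int_I\sigma_t^2\frac{(A_t^n)^2}{2A_t}D_{A_t^n}\,dt.\tag{5.14}$$

By (5.4), the integral of $(z^*)^2$ over any interval of length $T/\varepsilon$ is at most $Cm^2/\delta^2$. So (5.6) shows that all moments of $\delta P_{t,r}/m$ are uniformly bounded. By (5.13) and Hölder's inequality,

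$$\mathbb E\,\mathcal B^*(P_{t,r},Z_t/m)\le C\|P_{t,r}\|_{2/c}^2\big(1+\mathbb E|Z_t|/m\big)^{1-c}.\tag{5.15}$$

First consider $t\le T$. The right side of (5.15) is bounded by $N_r^2$ times a fixed integrable function of $t$, and it tends to zero for almost every $t\notin I$. For almost every $t\in I$, (5.13) shows that $\mathcal B^*(P_{t,r},Z_t/m)$ is bounded in $L^q(\mathbb P)$ for some $q>1$. By Lemma 5.3, its expectation tends to

$$\mathbb E\big[\sigma_t^2(A_t^n)^2\|\Delta_rz_{A_t^n}\|_{L^2}^2/(2A_t)\big].$$

By (5.5) and dominated convergence, the integral over $t\le T$ has the limit stated in (5.14).

Now consider $t>T$. Choose $\beta'$ with $\beta\frac{1-c}{1+c}<\beta'<\beta$. By (5.5) and (5.6),

$$\int_0^\infty\|P_{t,r}\|_{2/c}^2\,j(r)\,dr\le\frac C\varepsilon\int_I\Upsilon\Big(\frac{t-s}\varepsilon\Big)ds\le C\varepsilon^{\beta'}(t-T+\kappa)^{-1-\beta'}.$$

Sum (5.15) over unit intervals and use (5.11). The integral over $t>T$ is $O(\varepsilon^{\beta'-\beta(1-c)/(1+c)})=o(1)$. This proves (5.14).

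*Step 3: conclusion.* Use Lemma 4.2(i) outside $I$. For the impact cost use (5.8) and (4.4), with $T_1\to\infty$. This gives

$$\frac{\mathcal R(u)}\varepsilon\ge\mathbb E\int_I\Big(\frac{y^2}2+\frac{\bar\gamma v^2}2\Big)dt+\mathbb E\int_0^\infty\!\!\int_0^\infty\mathcal B\Big(d_{t,r},\frac{Z_t}m\Big)j(r)\,dr\,dt+\Lambda_\partial-C_\partial\kappa-o(1).$$

Insert the three relations

$$\frac{y^2}2=-M[\bar F]y-\frac{M[\bar F]^2}2+\frac{(y+M[\bar F])^2}2,\qquad\frac{v^2}2\ge M[f]v-\frac{M[f]^2}2,\qquad\mathcal B\ge Pd-\mathcal B^*.$$

By (5.6), $y+M[\bar F]-\varepsilon^{-1/2}(X^u-X^{u^n})\to0$ in $L^2(I\times\Omega)$. By (5.12), (5.14), Lemma 5.3 and (5.3), the remaining integrals converge to

$$\mathbb E\int_I\sigma_t^2\Big(V(A_t^n)+\frac{A_t^nD_{A_t^n}}2\Big(1-\frac{A_t^n}{A_t}\Big)\Big)dt.$$

The second summand is negative only if $A_t<A_t^n=1/n$. In that case (5.3) shows that it is at least $-V(1)/(nA_t)$. ∎

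### 5.5 Putting everything together

*Proof of Theorem 2.4.* Lemma 5.3 and $0<V(a)\le V(1)\max(1,a)$ give $0<\Lambda<\infty$. By (5.3),

$$\tfrac12(A_t-A_t^n)D_{A_t^n}\le A_t\frac{V(n)}n\mathbf 1_{\{A_t>n\}}\le V(1)A_t\mathbf 1_{\{A_t>n\}}.$$

So Lemma 5.4 and dominated convergence give $\limsup_n\limsup_\varepsilon\mathcal R(u^n)/\varepsilon\le\Lambda$. In particular $\mathcal R^*=O(\varepsilon)$.

Apply Lemma 5.6 to strategies with $\mathcal R(u)\le\mathcal R^*+\varepsilon^2$. Letting $n\to\infty$ and then $\kappa\to0$ gives $\liminf_\varepsilon\mathcal R^*/\varepsilon\ge\Lambda$. This proves (i) and (ii).

For $u$ as in (iii), Lemma 5.6 gives

$$\limsup_n\limsup_\varepsilon\frac1{2\varepsilon}\mathbb E\int_I(X^u_t-X^{u^n}_t)^2dt\le\mathbb E\int_{[0,T]\setminus I}\sigma_t^2V(A_t)\,dt+C_\partial\kappa.$$

As $\kappa$ decreases to zero, the left side increases and the right side tends to zero. Hence the left side vanishes for every $\kappa$. ∎

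## 6 Proof of Theorem 2.5

Now $\beta>1/2$, so $m=\delta\to\infty$ and $G$ is square-integrable at infinity. On $[0,L]$, with $L=T/\varepsilon$, we use the rescaled processes

$$v_r=\varepsilon^{1/2}u_{\varepsilon r},\qquad y_r=\varepsilon^{-1/2}Y_{\varepsilon r},\qquad\tilde\xi_r=\varepsilon^{-1/2}\xi_{\varepsilon r},\qquad z_r=(G*v)_r=Z_{\varepsilon r}/m,$$

and the norm $[\![v]\!]^2=\varepsilon\,\mathbb E\int_0^Lv_r^2dr$. By (2.2),

$$\frac{\mathcal R(u)}\varepsilon=\frac12[\![y]\!]^2+\frac\gamma{2\varepsilon^2}[\![v]\!]^2+\varepsilon\,\mathbb E\int_0^Lm^{-c}h(mz_r)v_r\,dr+\frac\varrho{2\varepsilon}\mathbb EX_T^2.\tag{6.1}$$

### 6.1 The cell problem

For $R\ge1$, add a terminal penalty to (2.6) by setting $\tilde Q_R=Q_R+\sqrt R\,y_R^2$. Define $\tilde K_R(\sigma)$ as $K_R(\sigma,\bar\gamma)$, with $\tilde Q_R$ in place of $Q_R$.

**Lemma 6.1.** *The functions $\tilde K_R$ are continuous, and they are bounded on $[\underline\sigma,\overline\sigma]$ uniformly in $R$. Let $w$ be a Brownian motion in a filtration $(\mathcal G_r)$, let $\sigma\in[\underline\sigma,\overline\sigma]$ be $\mathcal G_0$-measurable, and let $v$ be progressively measurable and square-integrable. Then*

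$$\mathbb E\,\tilde Q_R(\sigma,w,v)\ge R\,\mathbb E\tilde K_R(\sigma).$$

*Proof.* For $v=\sigma\Delta_1w$, the processes $y$, $v$ and $G*v$ have bounded variances, because $G^{(1)}\in L^2$. This gives the uniform bound. Multiplying $\sigma$ and $v$ by $s>0$ multiplies each of the nonnegative terms of $\tilde Q_R$ by $s^2$ or $s^{1+c}$. This gives continuity.

The expected cost is continuous in $v$ for the $L^2$ norm. So we may take $v=\sum_l\eta_l\mathbf 1_{(t_l,t_{l+1}]}$, with $\eta_l$ bounded and $\mathcal G_{t_l}$-measurable. The increments of $w$ after $t_l$ are independent of $\mathcal G_{t_l}$. Hence the conditional law of $\eta_l$ given $(\sigma,w,\eta_0,\dots,\eta_{l-1})$ depends on $w$ only through its path up to $t_l$.

Sample successively from these laws with independent uniform variables. This reproduces the law of $(\sigma,w,v)$. Conditionally on $\sigma$ and the uniform variables, the new rate is adapted to the filtration of $w$, which proves the inequality. ∎

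### 6.2 The cells decouple

Fix $s\in[0,R)$. The points $r_i=s+iR\le L$, $i\geq0$, divide $[0,L]$ into *full cells* $J_i=[r_i,r_{i+1}]$ and at most two shorter cells. On each cell, let $z^{\rm loc}$ be the distortion generated by the trades in that cell alone. On a full cell define

$$\sigma_i=\sigma_{\varepsilon r_i},\qquad w_r^i=\varepsilon^{-1/2}\big(W_{\varepsilon(r_i+r)}-W_{\varepsilon r_i}\big),\qquad v_r^i=v_{r_i+r}+y_{r_i}\mathbf 1_{[0,1]}(r),\tag{6.2}$$

and $y^i_r=\int_0^rv^i-\sigma_iw^i_r$. By Definition 2.2,

$$y_{r_i+r}=y_r^i+y_{r_i}(1-r)_++o(1)\quad\text{in }L^2(\mathbb P),\tag{6.3}$$

uniformly in $i$, in $r\le R$ and in the strategy. We write $e_R$ for any quantity with $\lim_{R\to\infty}\limsup_{\varepsilon\to0}|e_R|=0$.

**Lemma 6.2.** *Suppose that, for small $\varepsilon$, $[\![v]\!]+[\![y]\!]\le C_0$ and $\varepsilon\sum_i\mathbb Ey_{r_i}^2\le C_0R^{-1/2}$, with $C_0$ independent of $R$. Then*

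$$\varepsilon\,\mathbb E\int_0^Lm^{-c}h(mz)v\,dr=\varepsilon\,\mathbb E\int_0^Lh_c(z^{\rm loc})v\,dr+e_R.\tag{6.4}$$

*Moreover, uniformly over collections $\mathcal I$ of full cells,*

$$\varepsilon\sum_{i\in\mathcal I}\mathbb E\int_{J_i}\Big(\frac{y^2}2+\frac{\bar\gamma v^2}2+h_c(z^{\rm loc})v\Big)dr=\varepsilon\sum_{i\in\mathcal I}\mathbb E\,Q_R(\sigma_i,w^i,v^i)+e_R.\tag{6.5}$$

*Proof.* For $1\le\ell\le R$, split $G$ into the far part $G_\ell=G\mathbf 1_{[\ell,\infty)}$ and the near part $G-G_\ell$. Let $r'$ be the left endpoint of a cell and $\chi=\mathbf 1_{[r',\infty)}$. Since $v\,dr=dy+d\tilde\xi$,

$$G_\ell*(\chi v)=dG_\ell*(\chi y)-y_{r'}G_\ell(\cdot-r')+G_\ell*(\chi\,d\tilde\xi).$$

The measure $dG_\ell$ has total variation $2G(\ell)$, and $\|G_\ell\|_{L^2}=C\ell^{1/2-\beta}$. The drift of $\tilde\xi$ contributes at most $C\sqrt\varepsilon L^\nu=o(1)$ in $L^2(\mathbb P)$. Also $\varepsilon y_0^2=(X_0-\xi_0)^2$.

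Apply this decomposition on $[0,L]$ with $r'=0$, and on each cell. It shows that the far parts of $z$ and $z^{\rm loc}$ have norm at most $C\ell^{1/2-\beta}+o(1)$. Their near parts have norm at most $C\ell^\nu$. Taking $\ell=1$ bounds $[\![z]\!]$ and $[\![z^{\rm loc}]\!]$ independently of $R$.

The two near parts coincide except within distance $\ell$ after a point $r_i$. By Hölder's inequality,

$$[\![h_c(z)-h_c(z^{\rm loc})]\!]\le C\ell^{c(1/2-\beta)}+C\ell^{c\nu}(\ell/R)^{(1-c)/2}+o(1).$$

Letting $R\to\infty$ and then $\ell\to\infty$ shows that the left side is $e_R$. By Definition 2.1, $|m^{-c}h(mx)-h_c(x)|\le o(1)(1+|x|)$. This proves (6.4).

Since $G*\mathbf 1_{[0,1]}\in L^2$, (6.2) and (6.3) show that the concatenation of $(y^i,v^i,G*v^i)$ differs from $(y,v,z^{\rm loc})$ on the full cells by at most $CR^{-1/4}+o(1)$ in norm. Equation (6.5) now follows from the Hölder continuity of $h_c$. ∎

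**Lemma 6.3.** *If $\bar\gamma>0$, then $\mathcal R^*/\varepsilon=\mathbb E\int_0^T\tilde K_R(\sigma_t)dt+\Lambda_\partial+e_R$.*

*Proof. Upper bound.* By continuity and compactness, we can choose bounded step rates $\mathsf v(\sigma,w)$, adapted to $w$ and piecewise constant in $\sigma\in[\underline\sigma,\overline\sigma]$, such that

$$\mathbb E\,\tilde Q_R(\sigma,w,\mathsf v(\sigma,w))\le R\tilde K_R(\sigma)+1.$$

Consider the signal $\int\sigma\,dW$ with zero initial inventory, and take $s=0$. On the full cells, define $v$ successively through (6.2), with $v^i=\mathsf v(\sigma_i,w^i)$. Put $v=0$ on the remaining cell, and let $u^\circ$ be the corresponding rate in the original units.

The terminal penalty and (6.3) give $\mathbb Ey_{r_i}^2\le C\sqrt R$ for small $\varepsilon$. Since $\bar\gamma>0$, the hypotheses of Lemma 6.2 hold. For fixed $R$, those of Lemma 4.2(ii) hold as well. So the completion $u$ of $u^\circ$ satisfies

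$$\mathcal R(u)/\varepsilon\le\varepsilon R\sum_i\mathbb E\tilde K_R(\sigma_i)+\Lambda_{\partial,n}+e_R.$$

The Riemann sum converges to $\mathbb E\int_0^T\tilde K_R(\sigma_t)dt$, and $n$ is arbitrary.

*Lower bound.* Let $\mathcal R(u)\le\mathcal R^*+\varepsilon^2$. By the upper bound, $[\![v]\!]+[\![y]\!]\le C$. Averaging over $s\in[0,R)$ gives an offset for which $\varepsilon\sum_i\mathbb Ey_{r_i}^2\le C/R$. Thus Lemma 6.2 applies, and by (6.3) the terminal penalties satisfy $\varepsilon\sum_i\sqrt R\,\mathbb E(y_R^i)^2=e_R$.

Let $I=[\kappa,T-\kappa]$, and let $\mathcal I$ consist of the full cells with $\varepsilon J_i\subset I$. By Lemma 4.1, every other cell has a nonnegative local impact cost. Combining (6.1) with Lemmas 4.2(i), 6.2 and 6.1 gives

$$\mathcal R(u)/\varepsilon\ge\varepsilon R\sum_{i\in\mathcal I}\mathbb E\tilde K_R(\sigma_i)+\Lambda_\partial-C_\partial\kappa+e_R.$$

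The claim follows because $\tilde K_R$ is uniformly bounded and $\kappa$ is arbitrary. ∎

### 6.3 Moving averages hardly increase the impact cost

When $\bar\gamma=0$, nothing bounds the trading rate. For a convex cost one could smooth the strategy by Jensen's inequality. The following pathwise estimate replaces that argument. Averaging over many scales is in the spirit of De Giorgi's slicing method.

**Lemma 6.4.** *There is a constant $C$, depending only on $h$ and $\beta$, such that for all $u\in L^2(0,T)$, $\theta_0>0$ and $N\ge1$,*

$$\frac1N\int_{\theta_0e^{-N}}^{\theta_0}\mathcal C_T(u^{(\theta)})\,\frac{d\theta}\theta\le\big(1+CN^{-c/(1+c)}\big)\,\mathcal C_T(u).$$

*Proof.* We first show that for $M\ge1$ and $x,x',y\in\mathbb R$,

$$|h(x)-h(y)|\,|x'-y|\le CM\,B(x,y)+CM^{-c}B(x',y).\tag{6.6}$$

Let $g(d)=d(x_0+|y|+d)^{c-1}$, and note that $g(d)/d^c$ is nondecreasing. Distinguishing the cases $d'\le Md$ and $d'>Md$ gives $g(d)d'\le Md\,g(d)+M^{-c}d'g(d')$. By (4.3), this is (6.6).

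Let $j_\theta=-\theta^{-1}\Delta_\theta k$. It has integral zero and $\|j_\theta\|_{L^1}=C\theta^{-\nu}$. Since $X-X_0=k*Z$,

$$u_t^{(\theta)}=\int_0^\infty\Delta_rZ_t\,j_\theta(r)\,dr.$$

The distortion of $u^{(\theta)}$ is $Z^{(\theta)}$. Write $h(Z^{(\theta)})=h(Z)+(h(Z^{(\theta)})-h(Z))$ and apply (6.6) with $(x,x',y)=(Z_t^{(\theta)},Z_{t-r},Z_t)$. By Lemma 4.1,

$$\mathcal C_T(u^{(\theta)})\le(1+CM^{-c})\int_0^\infty\mathcal E(r)|j_\theta(r)|\,dr+CM\theta^{-1-\nu}\int_0^\theta\mathcal E(r)\,dr.\tag{6.7}$$

We have $|j_\theta(r)|=j(r)\Theta(\theta/r)$, where

$$\Theta(s)=\frac{(1-s)^{-\nu}-1}{\nu s}\quad(s<1),\qquad\Theta(s)=\frac1{\nu s}\quad(s>1).$$

Near zero $\Theta(s)=1+O(s)$, and the singularity at $1$ is integrable. Hence $\int_0^\infty(\Theta(s)-1)_+\frac{ds}s<\infty$.

So the logarithmic average of $|j_\theta(r)|$ over $\theta$ is at most $(1+C/N)j(r)$. That of $\theta^{-1-\nu}\mathbf 1_{\{r<\theta\}}$ is at most $Cj(r)/N$. Average (6.7), use (4.4), and take $M=N^{1/(1+c)}$. ∎

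### 6.4 Putting everything together

*Proof of Theorem 2.5.* We refer to the following data as the *model case*: $T=1$, $h=h_c$, $\xi=\sigma W$ with constant $\sigma$, $X_0=\varrho=0$, $\gamma=\bar\gamma\varepsilon^2$, and the Brownian filtration. In this case (6.1) gives $\mathcal R^*/\varepsilon=K_{1/\varepsilon}(\sigma,\bar\gamma)$.

*The case $\bar\gamma>0$.* By Lemma 6.3, $\lim_\varepsilon\mathcal R^*/\varepsilon$ and $\lim_R\mathbb E\int_0^T\tilde K_R(\sigma_t)dt+\Lambda_\partial$ both exist and are equal. In the model case, this shows that $K_R(\sigma,\bar\gamma)$ and $\tilde K_R(\sigma)$ have the same finite limit. The general formula follows by dominated convergence.

*The case $\bar\gamma=0$.* Let $K(\sigma,0+)$ be the decreasing limit of $K(\sigma,\eta)$ as $\eta\downarrow0$. For each $\eta>0$ we eventually have $\gamma\le\eta\varepsilon^2$. So the first case gives

$$\limsup_{\varepsilon\to0}\mathcal R^*/\varepsilon\le\mathbb E\int_0^TK(\sigma_t,0+)\,dt.$$

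For the converse, let $\mathcal R(u)\le\mathcal R^*+\varepsilon^2$ and fix $N\geq1$. By Lemma 6.4 there is a deterministic $\theta\in[e^{-N}\varepsilon/N,\varepsilon/N]$ such that

$$\mathbb E\,\mathcal C_T(u^{(\theta)})\le\big(1+CN^{-c/(1+c)}\big)\,\mathbb E\,\mathcal C_T(u).$$

Extend $X$ and $\xi$ by $X_0$ to negative times, so that $\|\Delta_r\xi\|\le C\sqrt r$. The inventory of $u^{(\theta)}$ is $X^{(\theta)}$, and $u^{(\theta)}=\Delta_\theta X/\theta$. Hence

$$\|X^{(\theta)}-\xi\|\le\|Y\|+C\sqrt{\varepsilon/N},\qquad\|u^{(\theta)}\|\le\frac{2\|Y\|+C\sqrt\theta}\theta\le C_N\varepsilon^{-1/2}.$$

Use $u^{(\theta)}$ as a competitor in the problem with slippage $\eta\varepsilon^2$ and no terminal penalty. The first case gives

$$\mathbb E\int_0^TK(\sigma_t,\eta)\,dt\le\liminf_{\varepsilon\to0}\frac{\mathcal R^*}\varepsilon+CN^{-c/(1+c)}+\eta C_N^2.$$

Let $\eta\to0$ and then $N\to\infty$. This proves that $\mathcal R^*/\varepsilon\to\mathbb E\int_0^TK(\sigma_t,0+)dt$. In the model case it shows that $K(\sigma,0)$ exists and equals $K(\sigma,0+)$.

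*Positivity.* Since $K$ increases in $\bar\gamma$, it suffices to exclude $K(\sigma,0)=0$. Suppose this equality holds. Then the model case admits rates with $[\![y]\!]\to0$ and $\varepsilon\,\mathbb E\,\mathcal C_L(v)\to0$. For $\theta\in\{1,2\}$,

$$z_r^{(\theta)}=\theta^{-1}(\Delta_\theta G*y)_r+\sigma\int_0^rG^{(\theta)}(r-s)\,dw_s,$$

where $w$ is the rescaled Brownian motion. The first term tends to zero in norm, and the second is bounded in norm. By (4.5) and (4.3), $z^{(\theta)}-z\to0$ in probability under $\varepsilon\,dr\otimes\mathbb P$.

Consequently $\int_0^r(G^{(1)}-G^{(2)})(r-s)dw_s\to0$ in the same sense. But for $r\ge1$ this variable is centered Gaussian with variance at least $\int_0^1(G^{(1)}-G^{(2)})^2>0$. This contradiction completes the proof. ∎

## References

[1] E. Abi Jaber, A. Bondi, N. De Carvalho, E. Neuman and S. Tuschmann. Fredholm approach to nonlinear propagator models. arXiv:2503.04323, 2025.

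[2] E. Abi Jaber and E. Neuman. Optimal liquidation with signals: the general propagator case. *Mathematical Finance* 35, 2025.

[3] A. Alfonsi, A. Fruth and A. Schied. Optimal execution strategies in limit order books with general shape functions. *Quantitative Finance* 10, 2010.

[4] J.-P. Bouchaud, J. Bonart, J. Donier and M. Gould. *Trades, Quotes and Prices*. Cambridge University Press, 2018.

[5] J. Cai, M. Rosenbaum and P. Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. *Annals of Applied Probability* 27, 2017.

[6] T. Cayé, M. Herdegen and J. Muhle-Karbe. Trading with small nonlinear price impact. *Annals of Applied Probability* 30, 2020.

[7] N. De Carvalho, Y. Ouazzani Chahdi and G. Szymanski. Trading with market resistance and concave price impact. arXiv:2601.03215, 2026.

[8] I. Ekren and J. Muhle-Karbe. Portfolio choice with small temporary and transient price impact. *Mathematical Finance* 29, 2019.

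[9] J. Gatheral. No-dynamic-arbitrage and market impact. *Quantitative Finance* 10, 2010.

[10] J. Gatheral, A. Schied and A. Slynko. Transient linear price impact and Fredholm integral equations. *Mathematical Finance* 22, 2012.

[11] N. Hey, I. Mastromatteo, J. Muhle-Karbe and K. Webster. Trading with concave price impact and impact decay: theory and evidence. *Operations Research*, 2025.

[12] M. Kwaśnicki. Spectral analysis of subordinate Brownian motions on the half-line. *Studia Mathematica* 206, 2011.

[13] M. Lee. Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. arXiv:2609.02447, 2026.

[14] L. Moreau, J. Muhle-Karbe and H. M. Soner. Trading with small price impact. *Mathematical Finance* 27, 2017.

[15] J. Muhle-Karbe, Z. Wang and K. Webster. Stochastic liquidity as a proxy for nonlinear price impact. *Operations Research* 72, 2024.

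[16] M. Nutz and M. Voss. The convergence rate of stochastic tracking with application to optimal execution. arXiv:2608.29468, 2026.

[17] R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*. Second edition, De Gruyter, 2012.

[18] M. Smerlak. Optimal trading filters and the value of predictive signals. arXiv:2610.24558, 2026.

[19] R. Zacher. Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. *Journal of Mathematical Analysis and Applications* 348, 2008.
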